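# Adapting the Adaptive Toolbox under Partial Correlation

Claude

*Autonomous unpublished manuscript*

**A Fixed-Parameter Approximation Scheme for Environments with Few Hidden States**

## Abstract

The adaptive toolbox account explains decision making by simple heuristics that have been fitted to the environment. Sweers (2015) showed that this fitting is intractable in general, but tractable if the information falls into few *fully* correlated groups and few actions are satisfactory at a time. The case of partial correlation was left open.

We settle an approximate version of that case. We assume that the information pieces are independent given a hidden state with $g$ values, and that at most $a_{max}$ actions are satisfactory per situation. Cue probabilities and payoffs are otherwise arbitrary. Given the cue probabilities and query access to the payoffs, a randomized algorithm builds a toolbox within an additive $\varepsilon$ of the best one, in time $f(g,a_{max},\varepsilon)$ times a fixed polynomial. The competing toolboxes may have any size. If limits on the number and length of the heuristics are imposed, they are met up to a factor that depends only on $g$ and $\varepsilon$. The result extends to decision trees of every fixed rank.

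The proof constructs a stock of toolboxes whose cardinality is independent of the numbers of cues and actions. The stock contains a nearly optimal member for every change in the frequencies of the hidden states. Finally, for fixed $g$, $a_{max}$ and $\varepsilon$, trial and error alone yields a nearly optimal toolbox in polynomial time.

# 1 Introduction

Dark clouds, a falling barometer and a neighbor with an umbrella all suggest rain. These signs tend to agree because they have a common cause, but they do not agree every time. Much everyday information is of this kind: plentiful, redundant and noisy.

## 1.1 The adaptive toolbox

Gigerenzer and Todd (1999) propose that people handle such information with a collection of simple heuristics, shaped by evolution and learning. Sweers (2015) made the proposal precise. Each heuristic is a fast-and-frugal tree, and a further such tree selects the heuristic to use. The quality of a toolbox, its *ecological rationality*, is the proportion of situations in which it acts satisfactorily.

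## 1.2 Motivation

The account needs some class of realistic environments in which a good toolbox can be found. The most promising class in Sweers' analysis has two small parameters. One is $a_{max}$, the number of satisfactory actions per situation. The other is $corr$, the number of groups of information pieces that always agree. Such an environment has at most $2^{corr}$ situations, so one can keep one piece per group and try all toolboxes. Section 5.2 of the thesis asks whether tractability survives when correlation is only partial.

Keeping a few representative pieces then fails. Suppose that each of $n$ pieces is true independently with probability $1/n$, so that any two pieces almost always agree. With constant probability exactly two pieces are true, and the right action may be any function of that pair. A toolbox can get all these situations right. For most such functions, doing nearly as well takes on the order of $n^2$ bits. Rare cues are negligible one at a time and decisive together.

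We show that adaptation, up to an additive $\varepsilon$, is nevertheless fixed-parameter tractable when the correlations come from a hidden state with few values.

## 1.3 Outline

Section 2 reviews earlier work. Section 3 gives the research questions and the formalization. Section 4 answers the questions, and Section 5 discusses the restrictions that the answers need.

# 2 Background

## 2.1 Research on toolbox adaptation

Schmitt and Martignon (2006) proved that optimally ordering the cues of one heuristic is NP-hard. Sweers (2015) proved NP-hardness and W[2]-hardness for whole toolboxes, and Otworowska et al. (2018) and Rich et al. (2021) developed the resulting challenge to the account. Each tractable parameter set in the thesis bounds the number of situations. Our restriction allows all $2^n$ situations to occur.

## 2.2 Research on learning trees

A fast-and-frugal tree is a decision list (Rivest, 1987), and a toolbox is a decision tree of rank two. If a *perfect* tree of fixed rank exists, one can be found in polynomial time (Ehrenfeucht & Haussler, 1989). Our task is to find a nearly best tree when none need be perfect. This is called proper agnostic learning.

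For arbitrary distributions, this task is NP-hard already for decision lists (V. Feldman et al., 2012). Even for disjunctions with unrestricted output, the algorithm of Diakonikolas, Kane and Ren (2025) takes time $2^{\tilde O(n^{1/3})}$ at constant accuracy.

Under the uniform distribution, trees can be cut off at a small depth. Mehta and Raghavan (2002) and Blanc et al. (2022) use this to learn trees properly. Rare cues rule out such a cutoff. Under product distributions and their mixtures, polynomial regression gives agnostic learners, but their output is not a tree (Blais, O'Donnell, & Wimmer, 2010). Soltani Moakhar et al. (2026) analyze greedy tree construction on product spaces. To our knowledge, the literature has no proper agnostic approximation scheme for trees of fixed rank and unbounded size under mixtures of product distributions.

## 2.3 Ideas that we use

Several ingredients have precedents.

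- Selecting variables by their influence on a smoothed function is central in Blanc et al. (2022).
- Grouping unlikely events into blocks is standard in stochastic optimization (Fu, Li, & Xu, 2018). There the state has few values, whereas our payoffs depend on all $n$ pieces.
- Building a finite set of plans backwards goes back to Smallwood and Sondik (1973).
- Discarding small eigenvalues to obtain a bounded search follows Frieze and Kannan (1999).
- Section 4.3 uses a bounded simulator in the manner of Trevisan, Tulsiani and Vadhan (2009). It analyzes all leaves of a tree together, as Lovett, Wu and Zhang (2020) do for decision lists.

# 3 Methods

## 3.1 Fixed-parameter approximation

A *fixed-parameter approximation scheme* returns a solution within $\varepsilon$ of the optimum. Its running time is a function of the parameters and $\varepsilon$, multiplied by a polynomial whose degree depends on neither.

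Our errors are additive and our algorithms are randomized. We count arithmetic operations and payoff queries, and treat the eigendecomposition of a symmetric matrix as a polynomial-time operation. Throughout, $0<\varepsilon\le1/2$, and running times are stated for $n\ge2$.

## 3.2 The research questions

1. Can a nearly optimal toolbox be adapted tractably under partial correlation?
2. If so, can it be readapted cheaply when the environment changes?
3. Can it be adapted from experience alone?

## 3.3 Formalizing partial correlation

### 3.3.1 The environment

There are $n$ information pieces and a set $A$ of actions. A situation is a vector $x\in\{0,1\}^n$. An *environment with $g$ states* has a set $Z$ of $g$ hidden states. Each $z\in Z$ has:

- a frequency $\pi_z$;
- a product distribution $P_z$ on situations, with expectation $\mathbb E_z$;
- payoffs $r^z_a(x)\in[0,1]$, defined for all $a$ and $x$, with $\sum_a r^z_a(x)\le a_{max}$.

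The payoff is the probability that action $a$ is satisfactory. We take $1\le a_{max}\le|A|$. When acting, the agent sees $x$ but not $z$.

An environment of Sweers with $corr$ groups has $g\le2^{corr}$: take one state per situation. Now flip every piece independently, with any probabilities that depend on the piece and the state. The groups become partially correlated, and $g$ stays the same.

### 3.3.2 The toolbox

A *cue* $c$ states that one piece is true, or that it is false. A *tree of level 0* is an action. A *tree of level $d$* is a possibly empty list of entries $(c_1,T_1),\dots,(c_t,T_t)$, followed by a default $T_{t+1}$, where each $T_i$ has level $d-1$. It runs the subtree of the first true cue, or the default if no cue is true. These are the decision trees of rank at most $d$.

Level 1 gives the heuristics and level 2 the toolboxes. Sweers uses the first heuristic as the default. A separate default can be brought into that form with one extra selector entry, $(\neg c_t,T_{t+1})$.

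A tree is *within the limits* $k_1,\dots,k_d\ge1$ if each of its lists at level $j$ has at most $k_j$ entries. For toolboxes, $k_1$ is Sweers' $|h|$ and $k_2$ is $\#h$. Taking every $k_j=n$ excludes no behavior. We do not limit the number of negative cues.

A *context* $Q$ is a possibly empty conjunction of cues on distinct pieces. A cue is *free* in $Q$ if its piece does not occur in $Q$. A tree is *reduced for $Q$* if no path tests a piece twice or tests a piece of $Q$. By removing tests whose outcome is known, any tree can be reduced without changing its behavior on $Q$ or lengthening a list.

### 3.3.3 Ecological rationality

Write $r^z_T(x)=r^z_{T(x)}(x)$. For weights $w_z\ge0$ with sum $|w|$, let

$$V_w(T,Q)=\sum_z w_z\,\mathbb E_z[1_Q\,r^z_T].$$

The ecological rationality $er(T)$ is this value for $w=\pi$ and empty $Q$.

We write $x^c$ for $x$ with the cue $c$ made true, and $\mathbb E_z[\phi\mid c]$ for $\mathbb E_z[\phi(x^c)]$. By independence, this is the usual conditional expectation whenever $P_z(c)>0$.

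# 4 Results

The level $d$ is fixed, and hidden constants may depend on it.

## 4.1 RQ1: Is adaptation tractable under partial correlation?

### 4.1.1 Introducing APPROXIMATE TOOLBOX ADAPTATION

> APPROXIMATE TOOLBOX ADAPTATION
> **Input:** The frequencies $\pi_z$, the cue probabilities of each $P_z$, query access to the payoffs, the bound $a_{max}$, limits $k_1,\dots,k_d$, and $\varepsilon$.
> **Output:** A tree $T'$ of level $d$ with $er(T')\ge er(T)-\varepsilon$ for every tree $T$ of level $d$ within the limits.

**Theorem 4.1.** *APPROXIMATE TOOLBOX ADAPTATION can be solved with probability at least 0.99 in time $f(g,a_{max},\varepsilon)\cdot(n|A|)^{O(1)}$. The output exceeds the limits by a factor of at most $(g/\varepsilon)^{O(1)}$. The function $f$ is $d$-fold exponential in a polynomial of $g\,a_{max}/\varepsilon$.*

We prove a stronger statement, which is suited to induction.

**Definition.** An *$\varepsilon$-repertoire of level $d$* is a set $\mathcal R$ of trees of level $d$ with the following property. For every context $Q$, all weights $w$, and every tree $T$ of level $d$ within the limits, some $T'\in\mathcal R$ has

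$$V_w(T',Q)\ge V_w(T,Q)-\varepsilon|w|.$$

**Theorem 4.2.** *Every environment with $g$ states has an $\varepsilon$-repertoire of level $d$ with at most $f(g,a_{max},\varepsilon)$ members. It can be computed with the running time, success probability and list lengths of Theorem 4.1.*

Theorem 4.1 follows by computing an $\varepsilon/2$-repertoire, estimating the ecological rationality of each member to within $\varepsilon/4$, and returning the best.

### 4.1.2 Analyzing APPROXIMATE TOOLBOX ADAPTATION

We build trees from the back, one block of entries at a time. The benefit of a block of rare cues is almost the sum of their separate benefits, so a good block can be chosen greedily. The benefits depend on the context, and there are $3^n$ contexts. The main work is to show that a bounded number of greedy orders serves them all.

Randomness is used only to estimate bounded expectations. We assume that all estimates have the stated accuracy and account for this at the end.

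#### Step 1. Most cues do not disturb the payoffs

**Lemma 4.3.** *Let $P$ be a product distribution with $p_i=P(x_i=1)$. Let $h:\{0,1\}^n\to[0,1]^B$ satisfy $\|h(x)\|^2\le M$, and let $d\ge1$ and $0<\delta<1$. In time polynomial in $n,|B|,M,1/\delta$ one can find a set $H$ of pieces with*

$$\sum_{i\in H}p_i(1-p_i)\le 64Md/\delta^3$$

*and the following property. Let $c$ be a cue on a piece outside $H$. If neither the context $Q$ nor the level-$(d-1)$ tree $T$, with leaves in $B$, mentions that piece, then*

$$\big|\mathbb E[1_Qh_T\mid c]-\mathbb E[1_Qh_T]\big|\le\delta.$$

*Proof.* Put $\eta=\delta/(8d)$. Obtain $x'$ from $x\sim P$ by redrawing each piece independently with probability $\eta$. The pair $(x,x')$ is exchangeable.

We may assume that no path of $T$ tests a piece twice. Consider a node whose cue has probability $p$. Given that $x$ reaches this node, $x$ and $x'$ disagree on the cue with probability $2\eta p(1-p)\le2\eta p$. Summing over nodes, the probability that their paths differ is at most $2\eta$ times the expected number of true cues on the path of $x$. This is at most $2\eta(d-1)$. A tree of level 1 computes $1_Q$, so

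$$\Pr[T(x)\ne T(x')\text{ or }1_Q(x)\ne1_Q(x')]\le2\eta d=\delta/4.$$

Let $\Delta^i(x)=h(x^{x_i=1})-h(x^{x_i=0})$, let $\tilde\Delta^i(x)=\mathbb E[\Delta^i(x')\mid x]$, and let $I_i=\mathbb E\|\tilde\Delta^i\|^2$. For a cue on piece $i$, the difference in the lemma is at most $|\mathbb E[1_Q\Delta^i_T]|$. Exchangeability gives

$$\mathbb E[1_Q\tilde\Delta^i_T]=\mathbb E[1_Q(x')\Delta^i_{T(x')}(x)].$$

The entries of $\Delta^i$ lie in $[-1,1]$, so

$$|\mathbb E[1_Q\Delta^i_T]|\le|\mathbb E[1_Q\tilde\Delta^i_T]|+\delta/2\le\sqrt{I_i}+\delta/2.$$

It therefore suffices that $H$ contains every $i$ with $I_i>\delta^2/4$.

Expand $h$ in the orthonormal basis $\chi_S=\prod_{i\in S}(x_i-p_i)/\sqrt{p_i(1-p_i)}$, omitting constant pieces. Then

$$\sum_i p_i(1-p_i)I_i=\sum_{S\neq\emptyset}|S|(1-\eta)^{2(|S|-1)}\|\hat h(S)\|^2\le M/\eta.$$

Also $I_i=\mathbb E\langle\Delta^i(x'),\Delta^i(x'')\rangle$, where $x'$ and $x''$ are independent redrawings of $x$. By sampling we thus find a set $H$ that contains all $i$ with $I_i>\delta^2/4$ and only $i$ with $I_i\ge\delta^2/8$. Its total variance is at most $8M/(\eta\delta^2)$. ∎

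#### Step 2. Extending a tree at the front

Fix $d\ge1$ and $0<\kappa\le1/4$. Put

$$\delta=\kappa^2,\qquad W=g\ln(1/\kappa),\qquad k=k_d.$$

Suppose that we have the following $\delta$-repertoires of level $d-1$, each padded to $J$ members:

- $\mathcal S=\{S_1,\dots,S_J\}$, for the environment itself;
- $\mathcal S_c$, for each cue $c$, for the environment on $n-1$ pieces obtained by making $c$ true.

Fix a nonempty $Y\subseteq Z$. The *mass* of a cue is $s(c)=\max_{z\in Y}P_z(c)$. The mass of a set of cues is the sum of their masses. A cue is *light* if $s(c)\le\kappa$, *sure* if its negation is light, and *heavy* otherwise. Distinct light cues concern distinct pieces.

A context $Q$ is *alive* if $P_z(Q)>\kappa$ for all $z\in Y$. Since $1-p\le\ln(1/p)$, an alive context satisfies

$$\lambda(Q):=\sum_{c\in Q}s(\neg c)\le\sum_{z\in Y}\ln\frac1{P_z(Q)}<W.\tag{1}$$

A *block* is either one entry with a heavy cue, or at most $k$ entries with light cues of total mass at most $2\kappa$. It *fits* $Q$ if two conditions hold:

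- its cues are free in $Q$ and concern distinct pieces;
- in each entry $(c,T)$, the subtree $T$ is within the limits and does not mention the piece of $c$.

We write $\sigma U$ for the tree $U$ with the entries $\sigma$ placed in front.

**Lemma 4.4.** *For every tree $U$ of level $d$, one can compute a set $\mathrm{Ext}_Y(U)$ of at most $F=\exp(\mathrm{poly}(g,a_{max},J,1/\kappa))$ trees with the following property. If $Q$ is alive, $w$ is a probability vector on $Y$, and the block $\sigma$ fits $Q$, then some $U'\in\mathrm{Ext}_Y(U)$ has*

$$V_w(U',Q)\ge V_w(\sigma U,Q)-24\delta.$$

*Each member consists of at most $(W+1)k/\delta$ entries in front of $U$, with subtrees from the given repertoires.*

*Proof.* The construction will not depend on $Q$, $w$ or $\sigma$. For the analysis, define the *gain* of an entry as

$$G(c,T)=\sum_z w_z\,\mathbb E_z[1_Q1_c\,(r^z_T-r^z_U)].$$

Note that $|G(c,T)|\le s(c)$.

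**(a) Gains almost add.** Let $\tau$ be a list of entries on distinct pieces, with each cue either free in $Q$ or false throughout $Q$. If its free cues have mass $\mu$, then

$$\Big|V_w(\tau U,Q)-V_w(U,Q)-\sum_{(c,T)\in\tau}G(c,T)\Big|\le\mu^2/2.\tag{2}$$

Indeed, suppose that $t$ of the cues are true at $x\in Q$. The first of them accounts exactly for $r^z_{\tau U}(x)-r^z_U(x)$. The others contribute at most $\binom t2$ in absolute value. By independence, the expected number of pairs of true free cues is at most $\mu^2/2$. For a single entry the error is zero.

**(b) Each cue needs only $J$ subtrees.** For each $z\in Y$, apply Lemma 4.3 to $P_z$ and

$$h=\big((r^z_a)_{a\in A},\ r^z_U,\ r^z_{S_1},\dots,r^z_{S_J}\big),\qquad M=a_{max}+1+J.$$

Let $H_z$ be the resulting set. Call $c$ *special* if, for some $z\in Y$, its piece is in $H_z$ and $\delta s(c)<P_z(c)<1-\delta$. In that case $P_z(c)(1-P_z(c))>\delta^2s(c)$. Hence the special cues have total mass at most

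$$\Lambda=128gMd/\delta^5.$$

Call all other cues *ordinary*. For an ordinary free cue $c$, every $z\in Y$, and every $T$ as in Lemma 4.3,

$$P_z(c)\,\big|\mathbb E_z[1_Qh_T\mid c]-\mathbb E_z[1_Qh_T]\big|\le\delta s(c).\tag{3}$$

If the piece is outside $H_z$, this is the lemma. If $P_z(c)\le\delta s(c)$, it is immediate. If $P_z(c)\ge1-\delta$, conditioning on $c$ changes the expectation by at most $\delta$.

Taking $T$ to be a single leaf shows that (3) applies to $r^z_U$ and to each $r^z_{S_j}$. This holds even if those trees mention the piece of $c$.

Let $S_{c,j}$ be the $j$-th member of $\mathcal S_c$ if $c$ is special, and $S_j$ otherwise. For each entry $(c,T)$ of $\sigma$ there is a $j$ with

$$G(c,T)\le G(c,S_{c,j})+3\delta s(c).\tag{4}$$

To see this, use the weights $w_zP_z(c)$, whose sum is at most $s(c)$. For special $c$, apply the guarantee of $\mathcal S_c$. For ordinary $c$, remove the conditioning by (3), apply the guarantee of $\mathcal S$, and restore the conditioning by (3).

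**(c) Few vectors predict all gains.** Cues of mass zero have zero gain, and we omit them. For the others, define functions on $Y\times\{0,1\}^n$ by

$$y_{c,j}(z,x)=\frac{P_z(c)}{s(c)}\cdot\begin{cases}(r^z_{S_{c,j}}-r^z_U)(x^c)&\text{if $c$ is special,}\\(r^z_{S_j}-r^z_U)(x)&\text{if $c$ is ordinary.}\end{cases}$$

Put $q(z,x)=w_z1_Q(x)$. For a free cue $c$, the number $s(c)\sum_{z\in Y}\mathbb E_z[y_{c,j}q]$ equals $G(c,S_{c,j})$ if $c$ is special. By (3), it is within $2\delta s(c)$ of that gain if $c$ is ordinary.

Draw a sample from each $P_z$. Define $\langle y,y'\rangle$ as the sum over $z\in Y$ of the sample averages of $yy'$. By Hoeffding's inequality and a union bound over the $3^n$ contexts, polynomial-size samples estimate every $\mathbb E_z[y_{c,j}1_Q]$ to within $\delta$. Thus, for free $c$,

$$|G(c,S_{c,j})-s(c)\langle y_{c,j},q\rangle|\le3\delta s(c).$$

Moreover, $\|q\|\le1$ and $\|y_{c,j}\|^2\le g$.

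The vectors of the ordinary cues span a space of dimension at most $gJ$. The positive semidefinite operator

$$\sum_{c\text{ special}}\ \sum_j s(c)\,y_{c,j}\otimes y_{c,j}$$

has trace at most $gJ\Lambda$. It therefore has at most $gJ\Lambda/\delta^2$ eigenvalues above $\delta^2$. Let $\mathcal V$ be spanned by the corresponding eigenvectors and the vectors of the ordinary cues.

Write $q=q_{\mathcal V}+q_\perp$. The vectors of ordinary cues are orthogonal to $q_\perp$, and so

$$\sum_{c,j}s(c)\langle y_{c,j},q_\perp\rangle^2\le\delta^2.$$

Let $\mathcal N$ be a grid that covers the unit ball of $\mathcal V$ to within $\delta/\sqrt g$. Its size is $\exp(\mathrm{poly}(g,a_{max},J,1/\kappa))$. Take $q'\in\mathcal N$ nearest to $q_{\mathcal V}$. For every set $C$ of free cues with mass at most 1, and all choices $j(c)$,

$$\sum_{c\in C}\big|G(c,S_{c,j(c)})-s(c)\langle y_{c,j(c)},q'\rangle\big|\le5\delta.\tag{5}$$

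Here $3\delta$ comes from the estimate above, $\delta$ from $q_\perp$ by Cauchy–Schwarz, and $\delta$ from the grid.

**(d) The extensions.** Do the following for every $q'\in\mathcal N$. Give cue $c$ the score $\max_j\langle y_{c,j},q'\rangle$, and pair it with a subtree $S_{c,j}$ that attains the maximum.

1. Take the $\lceil2W/\kappa\rceil$ heavy cues with the largest product of mass and score, or all heavy cues if there are fewer. Place each one separately in front of $U$.
2. Sort the light cues with positive score and mass at least $\delta/k$ by decreasing score. For $t=0,\dots,\lceil W/\kappa\rceil+3$, place the longest prefix of mass at most $t\kappa$ in front of $U$.

These trees form $\mathrm{Ext}_Y(U)$. The bound on their number is immediate. Each prefix has mass at most $W+4\kappa\le W+1$, which gives the bound on its length.

**(e) One extension is good.** Use the vector $q'$ from (5).

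Suppose that $\sigma$ has one heavy cue. Each piece of $Q$ that carries heavy cues contributes more than $\kappa$ to (1). So fewer than $2W/\kappa$ heavy cues are not free. Rule 1 therefore keeps a free cue whose product of mass and score is at least that of the cue in $\sigma$. By (4) and two uses of (5), the loss is at most $13\delta$.

Suppose that $\sigma$ is light. No light cue belongs to $Q$, since $Q$ is alive. Thus the light cues that are not free are false throughout $Q$, and by (1) their mass is below $W$.

Let $\tau$ be the first prefix in rule 2 whose free cues have mass at least $2\kappa$. If there is none, let $\tau$ be the last prefix. It is then the whole sorted list, since otherwise its mass would exceed $W+2\kappa$. Successive prefixes differ in mass by less than $2\kappa$, so the free cues of $\tau$ have mass below $4\kappa\le1$.

Let $C$ consist of the cues of $\sigma$ with mass at least $\delta/k$. The other cues of $\sigma$ have total gain at most $\delta$. We claim that

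$$\sum_{c\in C}s(c)\,\mathrm{score}(c)\le\sum_{c\in\tau,\ c\text{ free}}s(c)\,\mathrm{score}(c).$$

To prove this, we may discard from $C$ the cues without a positive score. The claim is then clear if $\tau$ is the whole list. Otherwise, the free cues of $\tau\setminus C$ have at least the mass of $C\setminus\tau$, and each has a score at least as high as any cue of $C\setminus\tau$.

Passing from $\sigma U$ to $\tau U$ therefore loses at most:

- $2\delta$ in (2) for $\sigma$;
- $\delta$ for the cues of mass below $\delta/k$;
- $3\delta$ in (4);
- $10\delta$ in two uses of (5);
- $8\delta$ in (2) for $\tau$.

The total is $24\delta$. ∎

#### Step 3. Building the repertoire

We prove Theorem 4.2 by induction on $d$.

At level 0, estimate every $\mathbb E_z[r^z_a]$ to within $\varepsilon/4$. Keep the actions with an estimate of at least $3\varepsilon/4$ in some state, and one arbitrary action. At most $2g\,a_{max}/\varepsilon+1$ actions are kept. Any other action has value at most $\varepsilon|w|$ in every context, so this is a repertoire.

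At level $d\ge1$, put $\kappa=(\varepsilon/(62g^2))^2$ and $L=\lfloor2W/\kappa\rfloor+2$.

> **Algorithm 1.**
> 1. Recursively compute $\mathcal S$ and all $\mathcal S_c$ with accuracy $\delta=\kappa^2$.
> 2. Set $\mathcal R(\emptyset)=\mathcal S$, reading its members as trees of level $d$ with an empty list.
> 3. For each nonempty $Y\subseteq Z$, in order of size, set
> $$\mathcal R_0=\mathcal S\cup\bigcup_{z\in Y}\mathcal R(Y\setminus\{z\}),\qquad\mathcal R_{t+1}=\mathcal R_t\cup\bigcup_{U\in\mathcal R_t}\mathrm{Ext}_Y(U),$$
> and let $\mathcal R(Y)=\mathcal R_L$.
> 4. Return $\mathcal R(Z)$.

**Proof of correctness.** Put $\theta=2\kappa+24\delta L$. We show by induction on $|Y|$ that $\mathcal R(Y)$ loses at most $|Y|\theta|w|$ for weights supported on $Y$. This is trivial for $Y=\emptyset$. Otherwise, scale so that $|w|=1$, and let $T$ be within the limits and reduced for $Q$.

Start with $T_0=T$ and $Q_0=Q$. Stop at $(T_t,Q_t)$ in any of three cases:

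1. $Q_t$ is not alive.
2. The top list of $T_t$ is empty.
3. The first cue of $T_t$ is sure.

Otherwise write $T_t=\sigma_tT_{t+1}$, as follows. If the first cue is heavy, $\sigma_t$ is the first entry. If it is light, keep taking entries while the next cue is light and the mass already taken is at most $\kappa$. Let $Q_{t+1}$ be $Q_t$ together with the negations of the cues of $\sigma_t$. Each $\sigma_t$ is a block that fits $Q_t$.

Suppose that we stop after $\ell$ blocks. Of any two consecutive blocks, at least one has mass above $\kappa$. Each block adds its mass to $\lambda(Q_t)$. If $\ell\ge1$, then $Q_{\ell-1}$ is alive, so (1) gives $\lfloor(\ell-1)/2\rfloor\kappa<W$. Hence $\ell\le L$.

There is a $U_\ell\in\mathcal R_0$ with

$$V_w(T_\ell,Q_\ell)-V_w(U_\ell,Q_\ell)\le2\kappa+(|Y|-1)\theta.$$

In case 1, some $z$ has $P_z(Q_\ell)\le\kappa$. Ignoring that state costs at most $\kappa$, and we use $\mathcal R(Y\setminus\{z\})$. In cases 2 and 3, $T_\ell$ agrees with one of its subtrees of level $d-1$, except with probability at most $\kappa$ in each state of $Y$. We then use $\mathcal S$ and lose at most $\kappa+\delta$.

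Now work backwards. The trees $\sigma_tT_{t+1}$ and $\sigma_tU_{t+1}$ differ only where all cues of $\sigma_t$ are false. Therefore

$$V_w(T_t,Q_t)-V_w(\sigma_tU_{t+1},Q_t)=V_w(T_{t+1},Q_{t+1})-V_w(U_{t+1},Q_{t+1}).$$

Lemma 4.4 replaces $\sigma_tU_{t+1}$ by some $U_t\in\mathcal R_{\ell-t}$, at a further loss of at most $24\delta$. Thus $U_0\in\mathcal R(Y)$ loses at most $|Y|\theta$.

Finally, $\theta\le2\kappa+48W\kappa+48\kappa^2\le62W\kappa$. Since $\kappa\ln(1/\kappa)\le\sqrt\kappa$, we get $g\theta\le62g^2\sqrt\kappa=\varepsilon$.

**Running time and size.** The repertoire has at most $J\big((g+1)(1+F)^L\big)^g$ members. This is $\exp(\mathrm{poly}(g,a_{max},J,1/\varepsilon))$, so each level adds one exponential. A top list has at most $gL(W+1)k_d/\delta=(g/\varepsilon)^{O(1)}k_d$ entries. The lower lists are bounded by induction.

Each level makes $2n+1$ recursive calls. Its number of calls to Lemma 4.4 is bounded in terms of the parameters. Each such call takes polynomial time apart from a factor depending on the parameters. The total time is $f\cdot(n|A|)^{O(1)}$. Enlarging each sample by a logarithmic factor makes all estimates correct together with probability at least 0.999. This proves Theorems 4.2 and 4.1. ∎

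#### Meeting small limits exactly

**Proposition 4.5.** *If $k_1,\dots,k_d$ are also treated as parameters, there is a fixed-parameter approximation scheme whose output is within the limits.*

*Proof.* We build, by induction on $d$, repertoires that are within the limits and valid for contexts of at most $b$ cues. The final call has $b=0$.

Take $Y=Z$, $k=k_d$ and $\delta=\varepsilon/(13k+1)$. Use lower-level repertoires valid for contexts of at most $b+k$ cues. Parts (a) to (c) of the proof of Lemma 4.4 do not require an alive context. Replace the two rules in (d) by one: place each of the $2(b+k)+1$ cues with the largest product of mass and score separately in front of $U$.

At most $2(b+k)$ cues are not free. The heavy case of (e) thus replaces any single entry of positive mass at a loss of at most $13\delta$. Entries of mass zero can be dropped. Starting from $\mathcal S$, do $k$ rounds of extension, retaining the earlier trees. The top lists have at most $k$ entries, and the loss is at most $\delta+13k\delta=\varepsilon$. ∎

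The answer to research question 1 is yes, for environments with few states and small $a_{max}$.

## 4.2 RQ2: Can the toolbox be readapted cheaply?

### 4.2.1 Introducing READAPTATION BY SELECTION

Sweers considers adding one situation to the environment. We consider two changes of a different kind. The state frequencies may change arbitrarily, and the agent may move to a niche, described by a context $Q$. The $P_z$ and the payoffs stay the same.

In a *trial*, the agent meets a random situation, takes one action, and learns whether it was satisfactory.

> READAPTATION BY SELECTION
> **Input:** A repertoire built in advance, and trials in the environment with unknown new frequencies $w$, conditioned on an unknown context $Q$ with $\sum_zw_zP_z(Q)\ge\beta$.
> **Output:** A member of the repertoire that is, in the new environment, within $\varepsilon$ of the best tree of level $d$ within the limits.

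### 4.2.2 Analyzing READAPTATION BY SELECTION

**Corollary 4.6.** *With an $\varepsilon\beta/2$-repertoire from Theorem 4.2, this problem can be solved with probability at least 0.9. The number of trials depends only on $g$, $a_{max}$, $\varepsilon$ and $\beta$.*

*Proof.* The new ecological rationality of $T$ is $V_w(T,Q)/\sum_zw_zP_z(Q)$. Some member of $\mathcal R$ is therefore within $\varepsilon/2$ of the best tree. Try each member $O(\varepsilon^{-2}\log(2|\mathcal R|))$ times and choose the most successful. Hoeffding's inequality bounds the further loss by $\varepsilon/2$. ∎

The answer to research question 2 is yes for these changes. The experience needed does not grow with the number of cues or actions.

## 4.3 RQ3: Can the toolbox be adapted from experience alone?

### 4.3.1 Introducing TOOLBOX LEARNING

Algorithm 1 queries payoffs in situations of its own choosing. We now remove that ability. Situations come from a distribution $D$. Action $a$ is satisfactory in $x$ with an unknown probability $r_a(x)$, where $\sum_ar_a(x)\le a_{max}$. Here $er(T)=\mathbb E_D[r_T]$.

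> TOOLBOX LEARNING
> **Input:** Independent trials, the bounds $g$ and $a_{max}$, the limits, and $\varepsilon$.
> **Output:** A tree of level $d$ that is within $\varepsilon$ of the best tree of level $d$ within the limits.

**Theorem 4.7.** *TOOLBOX LEARNING can be solved with probability at least 0.9 in each of the following cases.*

1. *A model $P=\sum_z\pi_zP_z$ with $g$ states and a number $K\ge1$ are given, with $D(x)\le KP(x)$ for all $x$. The time is $f(g,a_{max},\varepsilon/K)\,|A|^{O(1)}n^{O(\log(K/\varepsilon))}$, and the number of trials is $(g|A|)^{O(1)}n^{O(\log(K/\varepsilon))}$.*
2. *$D$ has $g$ states and is unknown, and the state is revealed after each trial. The same bounds hold with $K=1$.*
3. *$D$ has $g$ states and is unknown, and the state is never revealed. For fixed $g$, $a_{max}$ and $\varepsilon$, the time is polynomial in $n$ and $|A|$.*

*The output exceeds the limits by a factor of at most $(gK/\varepsilon)^{O(1)}$, with $K=1$ in cases 2 and 3.*

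Case 1 allows a bounded amount of dependence that the hidden state does not explain.

### 4.3.2 Analyzing TOOLBOX LEARNING

We learn substitute payoffs that give every tree nearly its true value, and then apply Theorem 4.1 to them.

#### Step 1. Values depend on low-degree information

**Lemma 4.8.** *Let $T$ be a reduced tree of level $d$, and let $t\ge0$ be an integer. Under any product distribution there are polynomials $\phi_\ell$, one per leaf $\ell$, of degree at most $2t$ and with $|\phi_\ell|\le(n+1)^{2t}$ on all situations, such that*

$$\sum_\ell\mathbb E|1_\ell-\phi_\ell|\le2\sqrt{3^d(2/3)^t}.$$

*Here $1_\ell$ indicates that the leaf is reached.*

*Proof.* The function $1_\ell$ is a product of factors $P(b)+(1_b-P(b))$, one for each outcome $b$ on the path to $\ell$. Expanding gives orthogonal terms, each bounded by 1. Let $u_\ell$ be the sum of the terms of degree at most $t$. Then $|u_\ell|\le(n+1)^t$.

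Multiply the squared norm of each term by $(3/2)^{\text{degree}}$ and add the results. This gives

$$\prod_b\big(P(b)^2+\tfrac32P(b)(1-P(b))\big).$$

A cue of probability $p$ contributes a factor of at most $3p/2$ when true, and at most $1-p/2$ when false. For any list, telescoping gives

$$\sum_j\tfrac32p_j\prod_{i<j}(1-p_i/2)+\prod_i(1-p_i/2)\le3.$$

By induction on the level, the total over all leaves is at most $3^d$. Hence $\sum_\ell\|1_\ell-u_\ell\|^2\le3^d(2/3)^t$.

Put $\phi_\ell=u_\ell^2$. Then $1_\ell-\phi_\ell=(1_\ell-u_\ell)(1_\ell+u_\ell)$. Also $\sum_\ell\|1_\ell+u_\ell\|^2\le4\sum_\ell\|1_\ell\|^2=4$. Cauchy–Schwarz completes the proof. ∎

#### Step 2. Constructing substitute payoffs

Consider case 1 and put $\alpha=\varepsilon/(7K)$. Choose $t=O(\log(1/\alpha))$ so that the bound in Lemma 4.8 is at most $\alpha$. Put $\gamma=\alpha/(n+1)^{d+2t}$.

Let $\Gamma=\{y\in[0,1]^A:\sum_ay_a\le a_{max}\}$. Define $\rho(x)=r(x)D(x)/(KP(x))$, with $\rho(x)=0$ where $P(x)=0$. Then $\rho(x)\in\Gamma$, and

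$$er(T)=K\sum_z\pi_z\mathbb E_z[\rho_T].$$

States with $\pi_z<\alpha/g$ receive the substitute payoff $\tilde r^z=0$. For each other state we find $\tilde r^z:\{0,1\}^n\to\Gamma$ with

$$\|(\tilde r^z-\rho)^{\le2t}\|\le\gamma.\tag{6}$$

The superscript denotes orthogonal projection, under $P_z$, onto vector-valued polynomials of degree at most $2t$.

First we estimate $\rho^{\le2t}$. In each trial, take a uniformly random action. An unbiased estimate of $\mathbb E_z[\rho_a\chi_S]$ is

$$|A|\cdot1[a\text{ was taken and was satisfactory}]\cdot\chi_S(x)\,\frac{P_z(x)}{KP(x)}.$$

Its second moment is at most $|A|/\pi_z$, because $D\le KP$ and $P_z\le P/\pi_z$. There are at most $|A|(n+1)^{2t}$ coefficients. By Markov's inequality, the stated number of trials gives $\rho^{\le2t}$ to within $\gamma/8$ in all these states, with probability at least 0.99.

Let $\Pi$ be Euclidean projection onto $\Gamma$. For vector-valued polynomials $u$ of degree at most $2t$, define

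$$\Psi(u)=\tfrac12\,\mathbb E_z\big[\|u-\rho\|^2-\mathrm{dist}(u,\Gamma)^2\big].$$

Then $\Psi\ge0$ and $\Psi(0)\le a_{max}/2$. Its gradient is $(\Pi u-\rho)^{\le2t}$, which is 1-Lipschitz in $u$.

Start from $u=0$. Using simulated draws from $P_z$ for the term $\Pi u$, compute an estimate $v$ of the gradient with error at most $\gamma/4$.

- If $\|v\|\le3\gamma/4$, stop. Then $\tilde r^z=\Pi u$ satisfies (6).
- Otherwise replace $u$ by $u-v$. This lowers $\Psi$ by at least $\|v\|^2/2-\gamma\|v\|/4\ge3\gamma^2/32$.

So there are at most $6a_{max}/\gamma^2$ updates. We take enough simulated draws that all their estimates succeed together with probability at least 0.99.

#### Step 3. Adapting to the substitute payoffs

A reduced tree has at most $(n+1)^d$ leaves. Lemma 4.8 and (6) therefore give

$$|\mathbb E_z[\tilde r^z_T-\rho_T]|\le\sum_\ell\mathbb E_z|1_\ell-\phi_\ell|+\gamma\sum_\ell\|\phi_\ell\|\le2\alpha.$$

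The rare states have total frequency at most $\alpha$. Thus, for every tree of level $d$, $er(T)$ is within $3K\alpha$ of $K\sum_z\pi_z\mathbb E_z[\tilde r^z_T]$. Apply Theorem 4.1 to the substitute payoffs with accuracy $\alpha$. The total loss is at most $7K\alpha=\varepsilon$. This proves case 1.

#### Step 4. Learning the model

Let $N$ be the trial bound of case 1 for $K=1$ and accuracy $\varepsilon/2$. It does not depend on the cue probabilities. First learn a model $P$ with $g$ states whose total variation distance from $D$ is at most $\xi=\min\{\varepsilon/4,\,1/(100N)\}$.

In case 2, estimate the state frequencies and the cue probabilities within each state. This takes $\mathrm{poly}(g,n,1/\xi)$ trials.

In case 3, use the following theorem of J. Feldman, O'Donnell and Servedio (2008). For fixed $g$, given samples from any mixture of $g$ product distributions on $\{0,1\}^n$, one can output such a mixture within Kullback–Leibler divergence $\zeta$, with probability at least 0.99, in time $\mathrm{poly}(n/\zeta)$. By Pinsker's inequality, $\zeta=\xi^2$ suffices.

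Now run case 1 with $P$ and $K=1$. Its $N$ trials are within total variation distance 0.01 of trials drawn from $P$ with the same payoffs, taken to be zero where $D$ vanishes. The ecological rationalities under $D$ and $P$ differ by at most $\xi$. The total loss is at most $\varepsilon/2+2\xi\le\varepsilon$. This proves Theorem 4.7. ∎

The answer to research question 3 is yes, for fixed $g$, $a_{max}$ and $\varepsilon$.

## 4.4 Summary of the results

| What the process has | Cost of coming within $\varepsilon$ of the best toolbox |
|---|---|
| The cue model and payoff queries | Fixed-parameter tractable in $\{g,a_{max},1/\varepsilon\}$ |
| Trials, with the model given or the state revealed | Fixed-parameter tractable in $\{g,a_{max}\}$ for fixed $\varepsilon$ |
| Trials only | Polynomial for fixed $g$, $a_{max}$ and $\varepsilon$ |
| A repertoire, after new frequencies or a move to a niche of probability at least $\beta$ | A number of trials independent of $n$ and $\lvert A\rvert$ |

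# 5 Discussion

## 5.1 The role of the restrictions

Some error must be allowed when payoffs are queried. Even with one state and two actions, a single exceptional situation may call for the second action. A tree can isolate that situation, but finding it takes exponentially many queries.

The dependence on $g$ cannot be made polynomial, already at level 1, unless NP has randomized polynomial-time algorithms. Every explicitly listed environment has a description with one state per situation. V. Feldman et al. (2012) show that, for every fixed $\varepsilon>0$, it is NP-hard to tell whether some conjunction has accuracy $1-\varepsilon$ or no halfspace has accuracy above $1/2+\varepsilon$. Trees of level 1 with two actions include the conjunctions and are themselves halfspaces.

The exponent $\log(1/\varepsilon)$ in Theorem 4.7 has the same order as the lower bound for statistical-query learners. That bound already holds for conjunctions under the uniform distribution (V. Feldman, 2012).

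## 5.2 Plausibility of the tractability results

Our environments may have many cues, many actions, rare cues and arbitrary interactions between cues and payoffs. Whether the correlations in a real domain are explained by few states is an empirical question.

The function $f$ is very large, and Algorithm 1 is not a model of a biological process. The results show that, in these environments, the sheer amount of information creates no complexity barrier to approximate adaptation. Corollary 4.6 also suggests a division of labor: a slow process builds a repertoire, and an individual selects from it.

## 5.3 Some last remarks

Three questions remain open. We do not know whether case 3 of Theorem 4.7 is fixed-parameter tractable in $g$. We meet the size limits exactly only when they are parameters, and we do not enforce a limit on negative cues. Finally, we do not know whether the doubly exponential dependence for toolboxes is necessary.

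# References

Blais, E., O'Donnell, R., & Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning, 80*.

Blanc, G., Lange, J., Qiao, M., & Tan, L.-Y. (2022). Properly learning decision trees in almost polynomial time. *Journal of the ACM, 69*(6).

Diakonikolas, I., Kane, D. M., & Ren, L. (2025). Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

Ehrenfeucht, A., & Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation, 82*(3).

Feldman, J., O'Donnell, R., & Servedio, R. A. (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing, 37*(5).

Feldman, V. (2012). A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences, 78*(5).

Feldman, V., Guruswami, V., Raghavendra, P., & Wu, Y. (2012). Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing, 41*(6).

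Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica, 19*(2).

Fu, H., Li, J., & Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. *Proceedings of ICALP*.

Gigerenzer, G., Todd, P. M., & the ABC Research Group. (1999). *Simple heuristics that make us smart*. Oxford University Press.

Lovett, S., Wu, K., & Zhang, J. (2020). Decision list compression by mild random restrictions. *Proceedings of STOC*.

Mehta, D., & Raghavan, V. (2002). Decision tree approximations of Boolean functions. *Theoretical Computer Science, 270*.

Otworowska, M., Blokpoel, M., Sweers, M., Wareham, T., & van Rooij, I. (2018). Demons of ecological rationality. *Cognitive Science, 42*(3).

Rich, P., Blokpoel, M., de Haan, R., Otworowska, M., Sweers, M., Wareham, T., & van Rooij, I. (2021). Naturalism, tractability and the adaptive toolbox. *Synthese, 198*.

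Rivest, R. L. (1987). Learning decision lists. *Machine Learning, 2*.

Schmitt, M., & Martignon, L. (2006). On the complexity of learning lexicographic strategies. *Journal of Machine Learning Research, 7*.

Smallwood, R. D., & Sondik, E. J. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research, 21*(5).

Soltani Moakhar, A., Ghahremani, F., Banihashem, K., & Hajiaghayi, M. (2026). Decision tree learning on product spaces. arXiv:2605.12983.

Sweers, M. (2015). *Adapting the adaptive toolbox: The computational cost of building rational behavior* (Master's thesis). Radboud University.

Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proceedings of CCC*.
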